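# Dynamic stabilization of pure-feedback nonlinear systems at singular equilibria

Claude

*Autonomous unpublished manuscript*

(2027.1)

**Abstract:** Dynamic backstepping inverts the Jacobian of each block of a pure-feedback system with respect to its virtual control. We show that stabilization does not require these Jacobians to be invertible, even at the equilibrium. The plant is smooth and has any number of blocks, of any common dimension. If the maps linking the blocks are surjective and have Hölder continuous inverses near the equilibrium, a continuous dynamic feedback stabilizes the plant globally within a prescribed time. Without surjectivity the result is local. For analytic plants the Hölder condition is just local injectivity. For smooth plants, a counterexample shows that injectivity is not enough. The controller has one real state per plant state and one angle, and it is not given in closed form.

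## 1. Introduction

Backstepping treats each block of a triangular system as a virtual control for the preceding block. In a pure-feedback system this virtual control enters through a nonlinear map, which we call a *link*, so each design step produces an implicit equation. Zhang and Qian [1] solved these equations asymptotically by adding the virtual controls to the state. Their Theorem 1 concerns two vector blocks. It assumes that the equations are solvable, and gives asymptotic stability in a domain where the link Jacobians are invertible and the first link is injective. Triska, Portella and Reger [2] developed an adaptive design based on dynamic extension.

Singular links have been studied along two lines. The first allows vector blocks. Korobov and Pavlichkov [3] obtained continuous families of steering controls for surjective links, but these controls need not be small near an equilibrium. Pavlichkov and Ge [4] obtained global asymptotic stabilization by periodic feedback, and Dashkovskiy and Pavlichkov [5] added disturbances. Both results require full-rank link Jacobians at the equilibrium. Finite-time synthesis for generalized triangular systems is treated in [6]. The second line allows singular equilibria but uses scalar blocks. It includes the work of Coron and Praly [7], Tsinias [8], Čelikovský and Aranda-Bricaire [9], and Qian and Lin [10].

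This paper treats vector blocks at a singular equilibrium, with no homogeneity or growth condition. In particular, every real-analytic pure-feedback plant with bijective links is globally stabilizable in prescribed time by continuous dynamic feedback with one angular state. To our knowledge, even the local assertion is new for vector blocks.

The new ingredient is a lemma on crossing the zero set of a differential polynomial. Its proof adapts the classical Newton polygon and Tschirnhaus substitution; see [13] for Newton polygons in differential algebra. The other ingredients are known in substance:

- Passing from continuous steering to stabilization is due to Coron [11].
- Iterating approximate motions is a standard method, explained in [12, Section 4].
- The global step follows the method of [3].
- The two-power fixed-time term is of the type used by Polyakov [14].

## 2. Basic dynamic backstepping method

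Consider the plant

$$\dot x_i=f_i(x_1,\dots,x_i,x_{i+1}),\qquad i=1,\dots,n,\qquad x_{n+1}=u, \tag{1}$$

where $x_i,u\in\mathbb R^m$, $f_i\in C^\infty$ and $f_i(0)=0$. We abbreviate it as $\dot x=f(x,u)$. The $i$-th link is $w\mapsto f_i(z,w)$, with $z=(x_1,\dots,x_i)$.

The first step of [1] introduces a state $x_{2d}$ and a residual $h=f_1(x_1,x_{2d})-\kappa_1(x_1)$, where $\kappa_1$ is the desired dynamics. The equation that drives $h$ to zero contains $(\partial h/\partial x_{2d})^{-1}$. It is undefined where the link is singular.

Knowing the exact inverses $g_i$ of the links does not remove the difficulty, because the recursion

$$x_{i+1}=g_i(x_1,\dots,x_i,\dot x_i) \tag{2}$$

differentiates them. For $\dot x_1=x_2^3$, $\dot x_2=u$, it gives $u=\frac13\ddot x_1\dot x_1^{-2/3}$, which is unbounded at a simple zero of $\dot x_1$. With vector blocks, such singularities lie on hypersurfaces involving several derivatives, and their sheets may merge at the equilibrium. We construct motions of every small amplitude that cross them slowly enough to keep the control small.

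## 3. Dynamic feedback for singular links

### 3.1 Main results

**Assumption 1:** There are $c>0$ and $p_1,\dots,p_n\ge1$ such that, for all $z,w,w'$ near zero,

$$|f_i(z,w)-f_i(z,w')|\ge c|w-w'|^{p_i}. \tag{3}$$

**Assumption 2:** Every link maps $\mathbb R^m$ onto $\mathbb R^m$.

Invertibility of the link Jacobians at the origin is the case $p_i=1$ of Assumption 1. For analytic plants, Assumption 1 is equivalent to injectivity of the links near the origin (Sec. 4.1). Assumption 2 says that the implicit equations are solvable, and it is used only for the global conclusion.

**Theorem 1:** Let plant (1) satisfy Assumptions 1 and 2. Let $T>0$ and $0<\alpha<1/(p_1\cdots p_n)$.

(i) There is a continuous map $U:[0,T]\times\mathbb R^{nm}\to\mathbb R^m$, vanishing at $t=0$ and $t=T$, with

$$|U(t,\xi)|\le C|\xi|^\alpha\quad\text{for small }\xi. \tag{4}$$

The solution $X(t,\xi)$ starting at $\xi$ under this control exists on $[0,T]$, and $X(T,\xi)=0$.

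(ii) Introduce states $\xi\in\mathbb R^{nm}$ and $\vartheta\in\mathbb R/2T\mathbb Z$, and put $b=|\sin(\pi\vartheta/T)|^{1/2}$. For $0\le\vartheta\le T$, let

$$u=U(\vartheta,\xi),\qquad \dot\xi=0,\qquad \dot\vartheta=1+b\,|x-X(\vartheta,\xi)|\,|f(x,u)|. \tag{5}$$

For $T\le\vartheta\le2T$, let

$$u=0,\qquad \dot\xi=\frac5T\,\omega b\,\phi\big(\Pi(\vartheta,x)-\xi\big),\qquad \dot\vartheta=\omega:=1+b|f(x,0)|. \tag{6}$$

Here $\phi(e)=(|e|^{-1/2}+|e|^{1/2})e$ and $\phi(0)=0$. The vector $\Pi(\vartheta,x)$ is the value at $2T$ of the solution of $dx/d\vartheta=f(x,0)/\omega$ through $(\vartheta,x)$.

This controller is continuous, and the set $\{x=0,\ \xi=0\}$ is Lyapunov stable. Every maximal closed-loop solution exists for all $t\ge0$ and satisfies $x=0$, $\xi=0$, $u=0$ for $t\ge5T$.

Under Assumption 1 alone, (i) holds for small $\xi$, and (ii) holds for small $x(0),\xi(0)$ and every $\vartheta(0)$.

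### 3.2 Proof of Theorem 1

Throughout, $\rho>0$ is a sufficiently small amplitude parameter. Constants do not depend on $\rho$.

#### 3.2.1 Crossing a singular set

Fix positive integers $r,N$. Write $Z=(Z_0,\dots,Z_r)$ and, for a scalar function $y$, write $[y]=(y,\dot y,\dots,y^{(r)})$.

A *family* on a compact interval $J$ is a real function $y(\rho,t)$ analytic in $(\rho^{1/q},t)$ near $\{0\}\times J$, for some positive integer $q$. Its *reduction* is $\bar y=y(0,\cdot)$. A nonzero family is $\rho^v$ times a family with nonzero reduction. We call $v$ its *valuation* and that reduction its *leading term*. The zero family has valuation $\infty$.

An *equation* is a polynomial $P$ in $Z$ whose coefficients are families, with $\bar P\ne0$. Its value at $Z=[y]$ is written $P[y]$. For a family $y$, expand

$$P([y]+Z)=\sum_\mu c_\mu Z^\mu,$$

and let $v_\mu$ be the valuation of $c_\mu$. An interior time is *generic* for $(P,y)$ if no leading term of a nonzero $c_\mu$ vanishes there. All but finitely many times are generic. The *multiplicity* of $(P,y)$ is $d=\min\{|\mu|:v_\mu=0\}$.

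Suppose $d\ge1$, and put $\|\mu\|=\sum_l l\mu_l$. Among the indices with $|\mu|=d$ and $v_\mu=0$, let $\mathcal M$ consist of those maximizing $\|\mu\|$. Let $j$ be the least index of a variable occurring in their monomials. Fix $\mu^*\in\mathcal M$ with $\mu_j^*>0$, and obtain $\nu$ by lowering $\mu_j^*$ by one. These choices depend only on $\bar P$ and $\bar y$. Call $y$ *centered* if $d=0$ or $v_\nu\ge N+1$.

We will use the following observation. Given a nonzero polynomial in $Z$, one can make it nonzero at a chosen time by prescribing $r$ derivatives and a value there. Consequently:

- For any family $y$, some real polynomial $A$ gives $P[y+\rho^{N+1}A]\not\equiv0$.
- For nonzero $R\in\mathbb R[Z]$, an integer $K\ge0$ and $Y$ analytic near $t_0$, a dense set of polynomials $A$ of degree at most $r$ gives $R[Y+(t-t_0)^KA]\not\equiv0$.

**Lemma 1:** Let $P$ be an equation and $Y$ an analytic function on an interval. On some subinterval there is a centered family $y$ with $\bar y=Y$ and $P[y]\not\equiv0$.

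*Proof.* If $d\ge1$, put $F=\partial^\nu P$, so that $\bar F[Y]=0$. The operator

$$\mathcal Lw=\sum_l(\partial_l\bar F)[Y]\,w^{(l)}$$

is nonzero, because its $j$-th coefficient is a positive multiple of $\bar c_{\mu^*}$. Choose a compact subinterval where its highest nonzero coefficient has no zero. There $\mathcal L$ maps the analytic functions onto themselves.

Start with $y=Y$. If $F[y]=\rho^{k/q}(h+O(\rho^{1/q}))$ with $k\ge1$, solve $\mathcal Lw=h$ and replace $y$ by $y-\rho^{k/q}w$. This raises the valuation by at least $1/q$, so finitely many steps make $y$ centered. Finally, for any $d$, add $\rho^{N+1}A$ to ensure $P[y]\not\equiv0$. This preserves centering. ∎

For $0<\delta<1$, a *$\delta$-chain* for $P$ consists of a fixed finite number of times $t_0(\rho)<\dots<t_l(\rho)$, continuous in $\rho$, and *arcs* $y_i(\rho,t)$. Each arc is jointly continuous, real for real $t$, and holomorphic on the complex $\rho^\delta$-neighborhood of $[t_{i-1},t_i]$. We require constants $C,M$ such that:

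- **(C1)** On that neighborhood, $|y_i|\le C$ and $|P[y_i]|\ge\rho^M$.
- **(C2)** At each inner time $t_i$, either $[y_i]=[y_{i+1}]$, or $|y_i-y_{i+1}|\le\rho^N$ on the disk $|t-t_i|<\rho^\delta$.

We identify a chain with the piecewise function that its arcs define. A family for which $\bar P[\bar y]$ has no zero on $J$ is a chain with one arc.

**Lemma 2:** The following statements hold for all $d\ge0$ and all $\delta\in(0,1)$.

**(D$_d$) Departure.** Let $(P,y)$ have multiplicity $d$, let $P[y]\not\equiv0$, and let $t_0$ be generic. There are $K_0$ and a sign $\sigma$ with the following property. Suppose that $K\ge K_0$ is an integer, $A$ is a real polynomial with $\sigma A(t_0)>0$, and

$$y^+=y+(t-t_0)^KA(t)\quad\text{satisfies}\quad \bar P[\bar y^+]\not\equiv0.$$

Then for every small $\eta>0$ there is a $\delta$-chain on $[t_0,t_0+\eta]$, with first arc $y$ and last arc $y^+$, that converges uniformly to $\bar y^+$ as $\rho\to0$. If $y$ is centered, both signs are allowed.

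**(B$_d$) Bypass.** Let $\bar P=R\in\mathbb R[Z_j,\dots,Z_r]$ have constant coefficients, for some $0\le j\le r$. Let $S\subset\mathbb R$ be open, and suppose that $R$ vanishes to order at most $d$ at every real point with $Z_j\in S$. Let $y$ be a family with $P[y]\not\equiv0$, and let $\tau_1<\tau_2$ be generic. Let $W\in C^r[\tau_1,\tau_2]$ equal $\bar y$ near both ends and satisfy $W^{(j)}\in S$.

Then for every $\varepsilon>0$ there is a $\delta$-chain on $[\tau_1,\tau_2]$, uniformly within $\varepsilon$ of $W$, whose first and last arcs are $y$.

*Proof.* We prove the statements in the order D$_0$, B$_0$, D$_1$, B$_1$, and so on. Time reversal preserves multiplicity, genericity and centering, so each departure statement also holds to the left of $t_0$.

**Proof of D$_d$, using B$_{d-1}$ if $d\ge1$.** Take $t_0=0$. Let $D=\deg_ZP$, and let $q$ serve for both $P$ and $y$. Choose $K_0$ so that $K\ge K_0$ implies

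$$K>r(D+1),\qquad \frac{N+1}{K}<\frac\delta2,\qquad \frac{rD(N+1)}K<\frac1q. \tag{7}$$

Since $\bar P[\bar y^+]\not\equiv0$, the Weierstrass preparation theorem and Puiseux's theorem give, on a fixed complex disk,

$$P[y^+]=E(\rho,t)\prod_i(t-\zeta_i(\rho)).$$

Here $E$ is bounded away from zero. Each root is identically zero or satisfies $\zeta_i\sim\beta_i\rho^{\gamma_i}$, with $\beta_i\in\mathbb C\setminus\{0\}$ and rational $\gamma_i>0$.

Choose $\gamma_*\in(N/K,(N+1)/K)$ different from every $\gamma_i$. Use the arc $y$ on $[0,\rho^{\gamma_*}]$. It satisfies (C1) because $0$ is generic. Switch to $y^+$ at $\rho^{\gamma_*}$. Condition (C2) holds because $K\gamma_*>N$ and $\gamma_*<\delta$.

For each distinct exponent $\gamma=\gamma_i<\gamma_*$, reserve a window $[\tau_1\rho^\gamma,\tau_2\rho^\gamma]$, where $0<\tau_1<|\beta_i|<\tau_2$ for all roots with that exponent. These windows are disjoint for small $\rho$. On the rest of $[\rho^{\gamma_*},\eta]$, the distance to every root is at least a constant times $\rho^{\gamma_*}$. Hence $y^+$ satisfies (C1) there. If $d=0$, then $\bar P[\bar y^+](0)\ne0$, so there are no roots and the proof is complete.

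For $d\ge1$ we must fill the windows. Put $t=\rho^\gamma\tau$ and write the unknown function as $y+\rho^{K\gamma}w(\tau)$. In the resulting polynomial in $[w]$, the coefficient of $Z^\mu$ has valuation

$$v'_\mu=v_\mu+\gamma(K|\mu|-\|\mu\|).$$

If this coefficient is nonzero, its leading term is a nonzero constant, by genericity. Dividing by the lowest power of $\rho$ gives an equation $P'$. Its reduction $R$ has constant coefficients and consists of the monomials minimizing $v'_\mu$. The family $y^+$ becomes $w^+=\tau^KA(\rho^\gamma\tau)$, and $P'[w^+]\not\equiv0$. Choose $\tau_1,\tau_2$ generic for $(P',w^+)$.

By (7), $v'_\mu>v'_{\mu^*}$ whenever $|\mu|\ge d$ and $\mu\notin\mathcal M$. Thus $\deg R\le d$. If equality holds, the top homogeneous part $H$ of $R$ has exactly the monomials indexed by $\mathcal M$. There are two cases.

*Case 1: $R$ has no real zero of order $d$.* Then B$_{d-1}$ applies with lowest index $0$ and $S=\mathbb R$.

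*Case 2: $R$ has such a zero $Z^0$.* Then $R(Z)=H(Z-Z^0)$, so $R$ depends only on $Z_j,\dots,Z_r$. All members of $\mathcal M$ have the same value of $\|\mu\|$, and therefore

$$\partial^\nu R=\lambda_1Z_j+\lambda_0.$$

The number $\lambda_1\ne0$ has the sign of $\bar c_{\mu^*}(0)$. The number $\lambda_0$ is zero or has the sign of the leading term of $c_\nu$ at $0$. Define $\sigma$ as the product of these two signs, or arbitrarily if $c_\nu=0$. This choice is independent of $K,A,\gamma$.

It follows that $\partial^\nu R\ne0$ when $Z_j$ lies in $S=\{s:A(0)s>0\}$. If $y$ is centered, then

$$v'_\nu-v'_{\mu^*}=v_\nu-\gamma(K-j)>0.$$

In that case $\lambda_0=0$, and the same conclusion holds for either sign of $A(0)$. Since $|\nu|=d-1$ and $(A(0)\tau^K)^{(j)}\in S$ for $\tau>0$, statement B$_{d-1}$ again applies.

In both cases, use it with $W=\bar w^+$ to obtain a $(\delta/2)$-chain beginning and ending with $w^+$. In the original time its arcs have radius $\rho^{\gamma+\delta/2}\ge\rho^\delta$, and (C1) and (C2) are preserved. The resulting chain differs from $y^+$ by $O(\rho^{K\gamma})$. This fills every window and proves D$_d$.

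**Proof of B$_d$, using D$_0,\dots,$D$_d$.** Define nonzero polynomials $R_k\in\mathbb R[Z_j,\dots,Z_k]$ downward from $R_r=R$. If $R_k$ does not involve $Z_k$, put $R_{k-1}=R_k$. Otherwise let $F$ be its squarefree part, and let $R_{k-1}$ be the resultant of $F$ and $\partial_kF$ in $Z_k$. The last polynomial $R_{j-1}$ is a nonzero constant.

Near a real point where $R_k=0$ and $R_{k-1}\ne0$, the zero set of $R_k$ is an analytic graph

$$Z_k=\theta(Z_j,\dots,Z_{k-1}). \tag{8}$$

Put $R_*=R_j\cdots R_r$. Call a time $t_0$ *resolved* for $W$ if both of the following hold.

- Near $t_0$, $W$ is the reduction of a family $\hat y$, and $R_*[W]\not\equiv0$.
- For every small $\eta$, there is a $\delta$-chain on $[t_0-\eta,t_0+\eta]\cap[\tau_1,\tau_2]$ converging uniformly to $W$. Its end arcs are $\hat y$, except that an end arc at $\tau_1$ or $\tau_2$ is $y$.

We modify $W$ finitely many times. Each change is arbitrarily small in $C^j$. Thus $W^{(j)}\in S$ is preserved, and the total uniform change can be kept below $\varepsilon/2$.

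*Step 1: the ends.* The multiplicity of $(P,y)$ is at most $d$, because $\bar y^{(j)}(\tau_1)\in S$. Choose $K>r$ and $A$ allowed by the departure statement, with $R_*[\bar y+(t-\tau_1)^KA]\not\equiv0$. Add

$$(t-\tau_1)^KA(t)\,\chi((t-\tau_1)/\eta_1)$$

to $W$, where $\chi$ is a smooth cutoff equal to one near zero. This term tends to zero in $C^r$ as $\eta_1\to0$, and it makes $\tau_1$ resolved. Treat $\tau_2$ by time reversal.

*Step 2: the interior.* For $k=j,\dots,r$ in turn, we arrange that all zeros of $R_j[W],\dots,R_k[W]$ lie in a finite set of resolved times. Suppose this has been done below $k$.

Choose disjoint closed neighborhoods of the resolved times in this set, on which $R_*[W]$ has no other zero. On each remaining interval, replace $W$ by a $C^r$-close polynomial with the same $[W]$ at both ends. The functions $R_j[W],\dots,R_{k-1}[W]$ remain nonzero there. The polynomial $R_k[W]$ is nonzero at the ends, so it has finitely many zeros.

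Let $t_1$ be one of them. Choose a small closed interval $I$ centered at $t_1$, containing no other zero, along which (8) applies. The function $h=W^{(k)}-\theta[W]$ vanishes on $I$ only at $t_1$. Solve

$$Y^{(k)}=\theta[Y]$$

with the initial data of $W$ at $t_1$. For $k=0$, this equation and the one below are algebraic. The functions $Y$ and $W$ agree to order $k$ at $t_1$. Hence $Y^{(j)}(t_1)\in S$, and $(P,Y)$ has multiplicity at most $d$.

Given a small $\eta_1>0$, Lemma 1 provides a centered family $y'$ with reduction $Y$ and $P[y']\not\equiv0$, and a generic time $t_0$ with $|t_0-t_1|<\eta_1$. For $Y^+=Y+(t-t_0)^KA$ we have

$$h^+:=(Y^+)^{(k)}-\theta[Y^+]\sim\frac{K!}{(K-k)!}A(t_0)(t-t_0)^{K-k}.$$

Take $K>r$ large enough for departure in both time directions. Choose its parity and the sign of $A(t_0)$ so that the left and right signs of $h^+$ at $t_0$ are those of $h$ at $t_1$. Require also $R_*[Y^+]\not\equiv0$.

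There is then a smooth function $\tilde h$ on $I$ that equals $h^+$ near $t_0$, equals $h$ for $|t-t_1|\ge\eta_1$, and vanishes only at $t_0$. On $|t-t_1|\le\eta_1$ we may bound it by twice the maximum of $|h|$ there. Solve

$$\tilde W^{(k)}=\theta[\tilde W]+\tilde h$$

with the initial data of $Y$ at $t_0$. By uniqueness, $\tilde W=Y^+$ near $t_0$. By continuous dependence, $\tilde W$ exists on $I$ for small $\eta_1$ and tends to $W$ in $C^k(I)$ as $\eta_1\to0$.

Glue $\tilde W$ to $W$ with a fixed cutoff near the ends of $I$. For small $\eta_1$, the earlier polynomials stay nonzero along the new function, and $R_k$ vanishes along it only at $t_0$. Departure from the centered family $y'$ in both directions shows that $t_0$ is resolved. Repeating this at each zero completes stage $k$.

*Step 3: assembly.* Use the chains around the resolved times. On each remaining interval, $R[W]$ has no zero. Replace $W$ there by a polynomial as above. Add the Hermite interpolation polynomial that matches its derivatives of orders $0,\dots,r$ to those of the two adjacent arcs. This correction is a family with zero reduction. The sum is therefore an arc satisfying (C1), and its junctions satisfy (C2). ∎

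#### 3.2.2 Small motions of the plant

**Lemma 3:** Under Assumption 1 there is $\kappa\in(0,1)$ with the following property. For each signed coordinate vector $e\in\mathbb R^{nm}$ and each $\varepsilon>0$, there is a control $u_e(\rho,t)$, jointly continuous for small $\rho\ge0$ and $t\in\mathbb R$. It vanishes outside $0<t<\rho^\kappa$ and satisfies $|u_e|\le\rho^\alpha$. The solution starting at zero satisfies

$$|x(\rho^\kappa)-\rho e|\le2\varepsilon\rho.$$

*Proof.* Suppose $e$ lies in block $k$, and regard it also as a vector in $\mathbb R^m$. Set

$$\alpha_k=1,\qquad \alpha_{i+1}=(\alpha_i-3\kappa)/p_i.$$

Choose a rational $\kappa>0$ so small that $6\kappa<\alpha<\alpha_{n+1}$ for every choice of $k$. Fix $r=n$ and an integer $N\ge2\prod_i(2p_i)$.

*Step 1: algebraic approximate inverses.* By (3) and invariance of domain, $f_i(z,w)=v$ has a local solution $w=g_i(z,v)$ with $g_i(0)=0$. It is Hölder continuous, since

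$$c|g_i(z,v)-g_i(z',v')|^{p_i}\le|v-v'|+C|z-z'|.$$

There is a semialgebraic map $G_i$, not necessarily continuous, such that near zero

$$|G_i(\zeta)-g_i(\zeta)|\le|\zeta|^{N/\alpha},\qquad \zeta=(z,v). \tag{9}$$

To construct it, take an integer $p>p_i$ and the Taylor polynomial $\hat f_i$ of degree $D'$. Let $G_i(\zeta)$ be the lexicographically least minimizer of $|\hat f_i(z,w)-v|$ on $|w|^p\le|\zeta|$. Near zero, $g_i(\zeta)$ is a competitor. Hence $|f_i(z,G_i)-v|=O(|\zeta|^{D'/p})$, and (3) gives (9) for large $D'$.

*Step 2: the singular set.* For a scalar signal $s$, consider the following version of (2):

$$\hat x_{k+1}=G_k(0,se),\qquad \hat x_{i+1}=G_i(0,\dots,0,\hat x_{k+1},\dots,\hat x_i,\dot{\hat x}_i). \tag{10}$$

Replace $s$ by $Z_0$ and time differentiation by $\sum_lZ_{l+1}\partial_l$, assigning the value zero at points of nondifferentiability. Then (10) defines semialgebraic maps $\Psi_i(Z)$.

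A semialgebraic function satisfies a nonzero polynomial equation and is analytic outside a proper algebraic set [15]. For each scalar component $\psi$ of each $\Psi_i$, multiply such an equation by its last variable and take the squarefree part. This gives a polynomial $Q$ with

$$Q(Z,\psi(Z))=0,\qquad Q(Z,0)=0.$$

Choose a nonzero polynomial $P_0(Z)$ divisible by the leading coefficients and discriminants of all these $Q$ in their last variable, and such that all $\Psi_i$ are analytic where $P_0\ne0$. Wherever $P_0[s]\ne0$, the functions $\hat x_i=\Psi_i[s]$ satisfy (10).

Substitute

$$s(t)=\rho^{1-\kappa}y(\rho,t/\rho^\kappa). \tag{11}$$

After division by a power of $\rho$, $P_0$ becomes an equation $P$ with coefficients independent of time. Choose $A$ with $P[\rho^{N+1}A]\not\equiv0$, and generic times $0<\tau_1<\tau_2<1$. Take a smooth $W$ supported in $(\tau_1,\tau_2)$ with integral one.

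Apply B$_d$ with $d=\deg\bar P$, $j=0$ and $S=\mathbb R$. It gives a $\kappa$-chain $y$ with end arcs $\rho^{N+1}A$ and integral within $\varepsilon$ of one. Use this chain in (11). Outside its time interval put $s=0$ and $\hat x_i=0$ for $i>k$.

*Step 3: size estimates.* For each arc of $s$, at real times within $\rho^{2\kappa}/4$ of its interval, we claim that

$$|\hat x_i^{(l)}|\le C\rho^{\alpha_i-3l\kappa},\qquad l=0,1,2,\quad k<i\le n+1. \tag{12}$$

Since $|G_i(\zeta)|\le C|\zeta|^{1/p_i}$, the case $l=0$ follows from the estimates at earlier indices and from $|s|\le C\rho^{1-\kappa}$. It remains to deduce the derivative bounds.

Consider the disk of radius $\rho^{2\kappa}/4$ about such a time $t$. By (C1) and Cauchy's estimates, $[s]$ and $1/P_0[s]$ are bounded there by fixed powers of $1/\rho$. So is the reciprocal of the leading coefficient of each $Q$. The roots of $Q([s],\cdot)$ are therefore simple, holomorphic, and smaller than $\rho^{-M'}$ in modulus, for some $M'$.

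On the real diameter, a component $\psi[s]$ of $\hat x_i$ coincides with one root. Since zero is also a root, its holomorphic extension is either identically zero or nowhere zero. In the second case,

$$\Lambda=\log\big(\rho^{-M'}/|\psi[s]|\big)$$

is positive and harmonic, and $\Lambda(t)\ge(M'+\alpha_i)\log(1/\rho)-C$. Harnack's inequality gives $\Lambda\ge(1-C\rho^\kappa)\Lambda(t)$ on the concentric disk of radius $\rho^{3\kappa}$. As $\rho^\kappa\log(1/\rho)\to0$, we obtain $|\psi[s]|\le C\rho^{\alpha_i}$ on that disk. Cauchy's estimates prove (12).

*Step 4: jumps.* At a junction where $[s]$ matches, no $\hat x_i$ jumps. At any other junction, the two arcs of $s$ differ by at most $\rho^N$ on the centered real interval of length $\rho^{2\kappa}/2$. This also holds at the two ends, where the other signal is zero.

Let $\Delta_i$ be the difference of the two versions of $\hat x_i$ on this interval. Put $N_k=N$ and $N_{i+1}=N_i/(2p_i)$, so that every $N_i\ge2$. We show that $\Delta_i=O(\rho^{N_i})$.

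All arguments in (10) are $O(\rho^\alpha)$, so the error in (9) is $O(\rho^N)$. Hölder continuity of $g_k$ gives the claim for $k+1$. If it holds up to $i$, Taylor's formula with step $\rho^{N_i/2}$ and the bound $|\ddot\Delta_i|\le C$ give $\dot\Delta_i=O(\rho^{N_i/2})$. Hölder continuity of $g_i$ gives the claim for $i+1$. Thus all jumps are $O(\rho^2)$.

*Step 5: the actual solution.* Complete $\hat x$ by setting $\hat x_i=0$ for $i<k$ and $\hat x_k=e\int_0^ts$. Since $\hat x_k=O(\rho)$, equations (9) and (10) give

$$\dot{\hat x}=f(\hat x,\hat x_{n+1})+O(\rho)$$

between junctions. Also $\hat x(0)=0$ and $|\hat x(\rho^\kappa)-\rho e|\le\varepsilon\rho$.

Let $\mathcal T_\rho$ be the set of junctions, including the two ends, and define

$$u_e=\min\{1,\rho^{-2}\operatorname{dist}(t,\mathcal T_\rho)\}\,\hat x_{n+1}.$$

This control is jointly continuous. By (12) it is bounded by $\rho^\alpha$, so it extends continuously by zero at $\rho=0$. It differs from $\hat x_{n+1}$ by $O(\rho^2)$ in $L^1$. Gronwall's inequality gives $|x-\hat x|=O(\rho^{1+\kappa})$ on $[0,\rho^\kappa]$, which proves the lemma. ∎

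**Lemma 4:** Under Assumption 1, assertion (i) of Theorem 1 holds for small $\xi$, for every $T>0$.

*Proof.* Divide time into rounds $l=0,1,\dots$, each consisting of $nm$ slots of length $\lambda2^{-l\kappa}$. Take $\lambda$ so small that the total length is less than $T$, and restrict to $|\xi|^\kappa\le\lambda$.

Suppose that round $l$ starts at $\xi^l$, with $|\xi^l|\le2^{-l}|\xi|$. Write $-\xi^l=\sum_a\rho_ae_a$, where $\rho_a\ge0$ and $e_a$ is the $a$-th coordinate vector with the appropriate sign. Apply $u_{e_a}(\rho_a,\cdot)$ in slot $a$. Its support fits in that slot.

Let $L$ be a Lipschitz constant of $f$ near zero, and take $\varepsilon\le1/2$. Comparison with the solution from zero shows that a slot starting at $x$ ends at $x+\rho_ae_a$, up to an error at most

$$2\varepsilon\rho_a+(e^{L\lambda}-1)(|x|+2\rho_a).$$

For sufficiently small $\varepsilon$ and $\lambda$, summing over the slots gives $|\xi^{l+1}|\le|\xi^l|/2$.

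During round $l$, both state and control are $O((2^{-l}|\xi|)^\alpha)$. For small $\xi$ they therefore stay in the Lipschitz neighborhood and tend to zero at the end of the rounds. Extend the control by zero. It is continuous in $(t,\xi)$ on each round because $u_e(0,\cdot)=0$. The uniform bound gives continuity at the accumulation time and proves (4). ∎

#### 3.2.3 Global steering

We need a variant of the construction in [3] in which the control vanishes for small initial states.

**Lemma 5:** Under Assumption 2, for any $T',\varepsilon>0$ there is a continuous control $V(t,\xi)$ on $[0,T']\times\mathbb R^{nm}$ whose solution from $\xi$ exists on $[0,T']$ and satisfies $|x_i(T')|<\varepsilon$ for all $i$. It vanishes at $t=0,T'$ and for $\xi$ near zero.

*Proof.* We use the following consequence of partitions of unity. A property that holds for all small $\eta>0$, locally uniformly in $\xi$, holds for some continuous positive choice $\eta(\xi)$.

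Proceed by induction on the number $k$ of blocks. Write $z=(x_1,\dots,x_{k-1})$, $w=x_k$ and $\xi=(z_0,w_0)$. Let $V'(t,z_0)$ be the control for the $z$-system. For $k=1$, $z$ is absent and $V'=0$.

Cut $V'$ off continuously within $2\eta$ of the ends, average it over time intervals of length $\eta$, and add $(1-t/\eta)_+^2w_0$. The result $\tilde w$ and its time derivative are continuous, and

$$\tilde w(0,\xi)=w_0,\qquad \tilde w(T',\xi)=0,\qquad \tilde w(t,0)=0.$$

As $\eta\to0$, it stays bounded and tends to $V'$ in $L^1$, locally uniformly in $\xi$. By continuous dependence, we can fix $\eta(\xi)$ and a continuous $\varepsilon_1(\xi)\in(0,\varepsilon)$ with the following property. Every continuous input within $\varepsilon_1$ of $\tilde w$ steers $z_0$ into its target, along a path within distance one of the path produced by $V'$.

By surjectivity, the open sets

$$\big\{(t,\xi,z,w):|f_k(z,w,v)-\partial_t\tilde w|<\varepsilon_1/(2T')\big\},\qquad v\in\mathbb R^m,$$

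cover the whole space. Take a subordinate locally finite smooth partition of unity $\chi_0,\chi_1,\dots$, with corresponding values $v_0,v_1,\dots$. We may take $v_0=0$ and $\chi_0=1$ near $[0,T']\times\{0\}$.

Put $\sigma_a=\chi_0+\dots+\chi_a$ and $\sigma_{-1}=0$. For fixed $(t,\xi,z,w)$, let $\beta$ be the one-periodic function equal to $v_a$ on $[\sigma_{a-1},\sigma_a)$. With a new parameter $\eta$, apply

$$u=\min\Big\{1,\frac t\eta,\frac{T'-t}\eta\Big\}\,\frac1\eta\int_{t/\eta}^{t/\eta+\eta}\beta(s)\,ds.$$

This feedback is continuous and locally Lipschitz in $(z,w)$.

Let $\xi$ range over a compact set. While $|w-\tilde w|\le\varepsilon_1$, the state stays in a compact set. Only finitely many $v_a$ occur, and the derivatives $d\sigma_a/dt$ are bounded independently of $\eta$. For small $\eta$, each $t/\eta-\sigma_a$ thus has derivative between $1/(2\eta)$ and $2/\eta$. It lies within $\eta$ of an integer for a total time $O(\eta)$.

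Outside these times and the two end layers, $u=v_a$ for some $a$ with $\chi_a>0$. Consequently $|w-\tilde w|\le\varepsilon_1/2+O(\eta)$. A small continuous $\eta(\xi)$ keeps this below $\varepsilon_1$ on all of $[0,T']$.

Define $V$ as the value of the feedback along this solution. It is continuous and reaches the target. For small $\xi$ the solution stays where $\chi_0=1$, so $V=0$. ∎

Use Lemma 5 on $[0,T/2]$ to enter the neighborhood given by Lemma 4, and use Lemma 4 on $[T/2,T]$. For small $\xi$ the first control is zero, so the intermediate state is $O(|\xi|)$. This proves assertion (i).

#### 3.2.4 The closed loop

The function $1/b$ is integrable over a period. Since $|f(x,0)/\omega|\le1/b$, the map $\Pi$ is everywhere defined. Both $\Pi$ and $X$ are continuous by continuous dependence. Formulas (5) and (6) agree at the phase boundaries, where $u=0$, $\dot\xi=0$ and $\dot\vartheta=1$. Thus the controller is continuous. Since $\dot\vartheta\ge1$, we may use $\vartheta$ as the independent variable.

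During (5), $\xi$ is constant and $X(\cdot,\xi)$ is bounded. Whenever $|x-X|\ge1$, we have $|dx/d\vartheta|\le1/b$. Hence $x$ stays bounded.

During (6), $|dx/d\vartheta|\le1/b$ and $\Pi$ is constant along the solution. The error $e=\Pi-\xi$ has nonincreasing norm and, while it is nonzero,

$$\frac d{d\vartheta}\,2\arctan\sqrt{|e|}=-\frac5T\,b.$$

So the state is bounded on each phase, and each phase ends within time $T$.

We have $(5/T)\int_T^{2T}b\,d\vartheta\ge10/\pi>\pi$. A complete phase (6) therefore ends with $\xi=\Pi=x$. In the following phase (5), $x=X(\vartheta,\xi)$ solves the equation for $dx/d\vartheta$. That equation is locally Lipschitz in $x$, so this is the actual solution, and the phase ends at $x=0$. The next phase (6) keeps $x=0$ and ends at $\xi=0$. Both remain zero afterward. At most five phases, including an initial partial phase, are needed.

Finally, near zero we have $|dx/d\vartheta|\le C(|x|+|\xi|^\alpha)$ during (5). During (6), $|dx/d\vartheta|\le C|x|$ and $|\Pi-\xi|$ does not increase. On each phase, uniformly in its starting angle, small initial data thus give small solutions. Applying this to at most five phases proves Lyapunov stability.

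Under Assumption 1 alone, use the map $U$ of Lemma 4. The last estimate keeps small solutions in its domain, and the same argument applies. This completes the proof of Theorem 1. ∎

### 3.3 Design procedure

The proof constructs the controller in the following order.

**Step 1:** Approximate the local inverse links as in (9), and form the polynomial $P_0$ that contains the singularities of recursion (10).

**Step 2:** Start from a scalar pulse. Wherever it meets the singular set, make it follow that set to high order. Magnify the contact and repeat. The multiplicity drops at each magnification, so this process terminates.

**Step 3:** Insert the pulse in (10) to obtain the coordinate motions, and combine them as in Lemma 4.

**Step 4:** Precede them by the control of Lemma 5, and insert the resulting map $U$ in (5).

## 4. Further discussion

### 4.1 Analytic plants

**Corollary 1:** Suppose the $f_i$ are real-analytic near the origin and the links are injective there. Then Assumption 1 holds, so the local conclusions of Theorem 1 hold. If the links are also surjective, the global conclusions hold.

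*Proof.* Łojasiewicz's inequality [16] states that a real-analytic function $F$ satisfies $|F|\ge c\operatorname{dist}(\cdot,F^{-1}(0))^p$ near any of its zeros, for some $c,p>0$. Apply it to $F(z,w,w')=|f_i(z,w)-f_i(z,w')|^2$. Its local zero set is $\{w=w'\}$, which gives (3). ∎

For analytic plants with injective links, the Jacobian hypothesis of [1] can therefore be deleted.

### 4.2 Size of the control

The threshold for $\alpha$ is sharp. The scalar chain $\dot x_i=x_{i+1}^{p_i}$, with odd integers $p_i$, satisfies both assumptions. If $x(T)=0$ and $|u|\le\varepsilon$, backward integration gives $|x_1(0)|\le C\varepsilon^{p_1\cdots p_n}$. Hence (4) fails for every $\alpha>1/(p_1\cdots p_n)$. Theorem 1 makes no claim at the endpoint.

### 4.3 Form of the controller

For two blocks, the law in [1] is explicit and has $2m$ states. Controller (5)–(6) has the same number of real states and one additional angle. It also requires the offline construction of $U$, $X$ and $\Pi$. The angle keeps turning after the plant has stopped, so the stable set is a circle in the extended state space.

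A $C^1$ static law cannot cover all the plants considered here. The system $\dot x_1=x_2^3-(1-x_1^2)x_2$, $\dot x_2=u$ satisfies both assumptions and has no global $C^1$ static stabilizer [5, Example 1].

## 5. Illustrative examples

### 5.1 Example 1: A polynomial plant with a singular equilibrium

Let $x_i=(a_i,b_i)$ and consider

$$\begin{aligned}
\dot a_1&=a_1+b_1^2+a_2^5,&\qquad \dot b_1&=b_2-a_2^2,\\
\dot a_2&=a_3,& \dot b_2&=b_3^3+a_3-a_2,\\
\dot a_3&=u_1,& \dot b_3&=u_2.
\end{aligned}$$

The first two link Jacobians are singular at the origin, so the theorems of [1], [4] and [5] do not apply. The linearization contains the uncontrollable equation $\dot a_1=a_1$, which excludes even local $C^1$ static stabilization.

The links are bijective and satisfy (3) with $(p_1,p_2,p_3)=(5,3,1)$. Theorem 1 gives global stabilization in any prescribed time, with any $0<\alpha<1/15$ in (4).

### 5.2 Example 2: Smooth bijective links are not sufficient

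Let $x_1=(a,b)$ and $x_2=w\in\mathbb R^2$. In polar coordinates $(\varrho,\varphi)$ for $w$, put

$$\psi=\varphi+\varrho^{-3},\qquad F_1=\varrho e^{-1/\varrho^2}\cos\psi,\qquad F_2=\varrho e^{-1/\varrho}\sin\psi.$$

Both $F_1$ and $F_2$ extend smoothly by zero at $w=0$. Consider

$$\dot a=a+F_1(w)+F_2(w)^2,\qquad \dot b=F_2(w),\qquad \dot w=u. \tag{13}$$

The map $(F_1,F_2)$ sends circles about zero bijectively onto ellipses. Their semiaxes increase from zero to infinity with positive derivatives. Composing with a shear shows that the first link of (13) is a smooth bijection, with invertible Jacobian except at $w=0$. The second link is the identity.

**Proposition 1:** For every $B>0$ there is $\varrho_0>0$ with the following property. Every solution of (13) with $a(0)>0$ and $w(0)=0$ that satisfies $|u|\le B$ and $|w|\le\varrho_0$ for all $t\ge0$ has $a(t)\to\infty$.

*Proof.* It suffices to show that

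$$\int_0^\infty e^{-t}(F_1+F_2^2)\,dt\ge0, \tag{14}$$

since then $\lim e^{-t}a(t)\ge a(0)$. Assume $w\not\equiv0$. Let $t_l$ be the first time at which $|w|=2^{-l}$, or infinity if there is none. For small $\varrho_0$, only large $l$ have finite $t_l$. Call such an index *fast* if $t_l-t_{l+1}\le2^{3l/2}$. All sufficiently large indices are fast.

For a fast $l$, consider the last passage from radius $2^{-l-1}$ to radius $2^{-l}$ before $t_l$. During this passage, $\varphi$ changes by at most $2B\,2^{5l/2}$, whereas $\varrho^{-3}$ changes by $7\cdot2^{3l}$. Thus $\psi$ changes by more than $2\pi$, at speed at most $C2^{4l}$. It follows that

$$\int_{t_{l+1}}^{t_l}e^{-t}F_2^2\,dt\ge c\,e^{-t_l}2^{-6l}\exp(-2^{l+2}), \tag{15}$$

where $c>0$ depends only on $B$.

For every finite $t_k$,

$$\int_{t_k}^{t_{k-1}}e^{-t}|F_1|\,dt\le e^{-t_k}\exp(-4^{k-1}). \tag{16}$$

Assign $k$ to the least fast index $l\ge k$. If $l>k$, then $l-1$ is not fast, so $t_k\ge t_{l-1}>t_l+2^{3(l-1)/2}$. Whether $l=k$ or $l>k$, the right side of (16) is at most $e^{-t_l}\exp(-2^{3(l-1)/2})$.

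At most $l$ indices are assigned to $l$. If $\varrho_0$ is small enough, their total contribution is below the right side of (15). The intervals in (16) cover all times at which $w\ne0$. Summing over the fast indices proves (14). ∎

Hence no controller whose input stays uniformly bounded near the equilibrium can make (13) Lyapunov stable. For smooth plants, Assumption 1 cannot be replaced by injectivity, even when $n=m=2$.

## 6. Conclusion

For smooth pure-feedback plants, Hölder invertibility of the links near the equilibrium suffices for local prescribed-time stabilization by continuous dynamic feedback with one angular state. Surjectivity makes the result global. For analytic plants the local condition reduces to injectivity, while for smooth plants it does not. The proof does not decide whether the angle can always be removed or whether the endpoint exponent in (4) is always attainable.
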